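\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Inverse Theorem for Matrix Functions with Low-Rank Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth, possibly non-convex functions of a matrix variable whose gradients have low rank. This property underlies several methods for memory-efficient and gradient-free fine-tuning. It has a familiar cause: a function that uses its argument in only $q$ matrix-vector products has gradients of rank at most $q$.

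We prove a converse. If a smooth function has gradients of rank at most $r$, then its value and gradient anywhere in a spectral-norm ball can be determined to accuracy $\eps$ from $\mathrm{poly}(r)/\eps^2$ adaptively chosen products with its argument. The bound does not depend on the size of the matrix. It persists for approximately low-rank gradients, with a tolerance that is also independent of the size.

We also determine how much adaptivity is needed. For convex functions, $2r$ fixed products suffice. For real analytic functions and fixed $r$, the optimal number of rounds is $1/\eps$, up to a logarithmic factor. In particular, low-rank gradients need not come from any fixed low-dimensional subspace.
\end{abstract}

\section{Introduction}
Let $f:\R^{m\times n}\to\R$ have a Lipschitz gradient, and suppose that
\begin{equation}\label{eq:lowrank}
\rank\nabla f(X)\le r\qquad\text{for all }X\in\R^{m\times n},
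\end{equation}
exactly or approximately. \citet{allen2026} propose this condition as the notion of low intrinsic dimension suited to matrix functions. They find evidence for it in language models, and use it to recover $\nabla f(X)$ from $O(r(m+n))$ directional derivatives. We ask which functions satisfy \eqref{eq:lowrank}, and in what sense they are low-dimensional.

One family of examples is well known. Suppose a differentiable program computes $f$, and uses $X$ only in $q$ products $Xv$ or $X^\top u$, where each vector may depend on the earlier products. By the chain rule, each product contributes one outer product to $\nabla f(X)$. So \eqref{eq:lowrank} holds with $r=q$. A linear layer applied to $q$ tokens is the standard case.

It is not clear that all examples should look like this. Condition \eqref{eq:lowrank} is infinitesimal, and it lets the singular vectors of $\nabla f(X)$ rotate as $X$ moves. Nevertheless, our main result (Theorem~\ref{thm:main}) shows that \emph{every smooth function with low-rank gradients can be approximated using a number of matrix-vector products that does not depend on $m$ or $n$}. The approximation is uniform over a spectral-norm ball. Such a ball contains matrices with a flat spectrum, so the products may reveal almost nothing about $X$ itself. They still reveal everything that $f$ is sensitive to.

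We give three further results. When the gradients have a spectral gap, a simple algorithm finds the required products (Theorem~\ref{thm:gap}). For analytic $f$, the products can be arranged in about $r/\eps$ rounds (Theorem~\ref{thm:rounds}). Finally, order $\sqrt r/\eps$ rounds are necessary (Theorem~\ref{thm:lower}), so there is no exact, dimension-free converse to the chain rule.

\subsection{Notation and Conventions}
We take $1\le r\le m\le n$. The Frobenius, spectral and nuclear norms are $\|A\|$, $\|A\|_2$ and $\|A\|_\star$, and $\langle A,B\rangle=\trace(A^\top B)$. Distances are Frobenius unless stated otherwise. Singular values are in decreasing order, and
\[
\tail_j(A)=\sum_{i>j}\sigma_i(A),\qquad \B(\rho)=\{X:\|X-X_0\|_2\le\rho\},
\]
where $X_0$ is a known base point, such as a matrix of pre-trained weights. All projectors are orthogonal, and $P^\perp=I-P$. If $U$ and $V$ have orthonormal columns, then
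\begin{equation}\label{eq:tangent}
\|E-(I-UU^\top)E(I-VV^\top)\|^2\le\|U^\top E\|^2+\|EV\|^2 .
\end{equation}

\begin{assumption}\label{as:smooth}
$f$ is $L$-smooth: $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$ for all $X,Y$.
\end{assumption}

On $\B(R)$ the natural units for gradients and values are $LR$ and $LR^2$. In the proofs of upper bounds we replace $f$ by $f(X_0+R\,\cdot)/(LR^2)$, so that $X_0=0$ and $L=R=1$.

\section{Related Work}

\paragraph{Low-rank gradients} Low rank is imposed on weight updates in LoRA \citep{hu2022}, and exploited in gradients by \citet{zhao2024}, \citet{chen2025} and \citet{allen2026}. \citet{zhao2024} and \citet{sonthalia2025} derive approximate low rank from the structure of particular networks. Our implication runs the other way, from the gradients to the structure of the function. We know of no earlier result in this direction for non-convex matrix functions.

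\paragraph{Low intrinsic dimension} The classical model is a ridge function, whose gradients lie in one fixed subspace; see \citet{cosson2022}. For vector functions, \citet{cai2022} stress the difference between sparse gradients and gradients with a fixed support. Corollary~\ref{cor:cert} and Theorem~\ref{thm:lower} address the corresponding distinction for matrices.

\paragraph{Degenerate gradient maps} Where the Hessian has constant, deficient rank, the gradient is constant along pieces of affine subspaces \citep{hartman1959}. Lemma~\ref{lem:leaf} is a quantitative relative of this fact. It needs no second derivatives and tolerates approximate low rank. Our observation on convex functions parallels the work of \citet{flanders1962} on linear spaces of matrices of bounded rank.

\paragraph{Query complexity} The matrix-vector model is studied by \citet{sun2021}, among others. Theorem~\ref{thm:main} is analogous to the sensitivity theorem for Boolean functions \citep{huang2019}, with gradient rank in place of sensitivity, although the proofs are unrelated. We borrow the idea of repeatedly querying a certificate from \citet{blum1987}. Their argument terminates because conflicting certificates share a variable. Conflicting pairs of subspaces need not intersect, and we use an energy argument instead. Algorithm~\ref{alg} resembles the double oracle method for games \citep{mcmahan2003}. Our lower bound uses the resisting oracle technique \citep{nemirovsky1992}.

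\section{Low-rank gradients}
Let $\nabla f(Y)=U\Sigma V^\top$. To first order, $f$ is unchanged by a perturbation $M$ with $U^\top M=0$ and $MV=0$. Our first lemma says that the whole gradient is unchanged, even for large $M$, provided its rank cannot increase along the way.

\begin{lemma}\label{lem:leaf}
Let $f$ be $1$-smooth, and let $\theta,\xi\in(0,1]$ and $\rho\ge1$. Suppose $G=\nabla f(Y)$ has $\sigma_j(G)\ge\theta$, and let $U,V$ hold its $j$ leading left and right singular vectors. Let $U^\top M=0$, $MV=0$ and $\|M\|_2\le\rho$. Suppose that
\[
\tail_j(\nabla f(W))\le 10^{-6}\xi^2\theta^3\rho^{-4}
\]
for every $W$ that lies within distance $\xi$ of the segment $[Y,Y+M]$ and satisfies $\|\nabla f(W)-G\|\le\xi$. Then $\|\nabla f(Y+M)-G\|\le\xi$.
\end{lemma}

Only the spectral norm of $M$ appears here. This is why our bounds are dimension-free.

We call a pair $(U,V)$, each with $r$ orthonormal columns, a \emph{certificate} at $Y$ if
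\begin{equation}\label{eq:cert}
\|\nabla f(Y+E)-\nabla f(Y)\|^2\le L^2\left(\|U^\top E\|^2+\|EV\|^2\right)\qquad\text{for all }E .
\end{equation}

\begin{corollary}\label{cor:cert}
Suppose Assumption~\ref{as:smooth} and \eqref{eq:lowrank} hold.
\begin{enumerate}
\item[(a)] Wherever $\rank\nabla f$ attains its maximum, the $r$ leading singular vectors of $\nabla f$ form a certificate.
\item[(b)] If $f$ is real analytic, every point has a certificate.
\item[(c)] If $f$ is convex, there are fixed $U,V$ with $r$ columns such that $f(X)$ depends only on $U^\top X$ and $XV$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:leaf}.

\section{Gradient Recovery from Products}
\begin{definition}
A \emph{product algorithm} is a deterministic procedure that may depend on $f$, but accesses the input $X$ only through products $Xv$ and $X^\top u$. It works in rounds. The vectors used in a round may depend on the answers from earlier rounds.
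\end{definition}

We record what the algorithm has learned by projectors $P$ and $Q$, initially zero, such that $PX$ and $XQ$ are known. The set of inputs consistent with the answers, and a distinguished member of it, are
\begin{equation}\label{eq:completion}
\cC=\{X+E: E=P^\perp EQ^\perp\},\qquad \hat X=X-P^\perp(X-X_0)Q^\perp .
\end{equation}
Both are known to the algorithm. The rank of $\hat X-X_0$ is at most the number of products made.

Our basic operation is a \emph{probe}. It takes a guess $Y\in\cC$, and matrices $U,V$ with at most $r$ columns. Write $E=Y-X$.
\begin{enumerate}
\item Compute $XV$ and $X^\top U$. This reveals the errors $EV$ and $E^\top U$ of the guess.
\item Compute $X^\top(EV)$ and $X(E^\top U)$.
\item Let $P'$ project onto the column space of $[P^\perp U,\ EV]$, and $Q'$ onto that of $[Q^\perp V,\ E^\top U]$. Replace $P$ by $P+P'$ and $Q$ by $Q+Q'$.
\end{enumerate}
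Since $PP'=0$ and $QQ'=0$, the sums are projectors. A probe costs at most $4r$ products. We call $D=P'EQ'$ its \emph{discrepancy}. The purpose of step 2 is to make the discrepancies of different probes act on orthogonal subspaces.

\begin{lemma}\label{lem:probe}
Consider successive probes $(Y_s,U_s,V_s)$ with $\|Y_s-X\|_2\le\rho$, and let $D_s$ be their discrepancies. Let $X+E$ be consistent with all the answers. Then:
\begin{enumerate}
\item[(a)] $M=X+E+D_s-Y_s$ satisfies $U_s^\top M=0$ and $MV_s=0$.
\item[(b)] $\|E+D_s\|_2\le\max\{\|E\|_2,\rho\}$.
\item[(c)] $\sum_s\left(\|U^\top D_s\|^2+\|D_sV\|^2\right)\le2r\rho^2$ for any $U,V$ with at most $r$ orthonormal columns.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $E_s=Y_s-X$ and $D_s=P'_sE_sQ'_s$. With $Q$ as it stood before probe $s$, we have $Q_s'V_s=Q^\perp V_s$. Hence $D_sV_s=P_s'E_sV_s=E_sV_s$. Also $EV_s=0$, because $XV_s$ has been computed. So $MV_s=0$, and $U_s^\top M=0$ by symmetry. Part (b) holds because $P_s'E=0$ and $EQ_s'=0$. For (c), the $s$-th term is at most $\rho^2(\|P_s'U\|^2+\|Q_s'V\|^2)$. The $P_s'$ are mutually orthogonal, as are the $Q_s'$.
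\end{proof}

\section{Main Results}
Table~\ref{tab} summarizes this section.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Further hypothesis & Products & Rounds & Reference\\
\midrule
none & $O(r^7/\eps^2)$ & $O(r^6/\eps^2)$ & Theorem~\ref{thm:main}\\
spectral gap, or analytic & $O(r^2/\eps^2)$ & $O(r/\eps^2)$ & Theorems~\ref{thm:gap}, \ref{thm:rounds}(a)\\
analytic & $\mathrm{poly}(r/\eps)$ & $O(r\eps^{-1}\log(2r/\eps))$ & Theorem~\ref{thm:rounds}(b)\\
convex & $2r$ & $1$ & Corollary~\ref{cor:cert}(c)\\
\midrule
analytic (lower bound) & $\Omega(\sqrt r/\eps)$ & $\Omega(\sqrt r/\eps)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Cost of determining $\nabla f(X)$ to within $\eps LR$ on $\B(R)$, for $L$-smooth $f$ with gradients of rank at most $r$. The last row applies to bounds that are independent of the dimensions.}
\label{tab}
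\end{table}

\subsection{The general case}
\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:smooth} holds, and let $R>0$ and $\eps\in(0,1]$. Suppose that \eqref{eq:lowrank} holds or, more generally, that
\begin{equation}\label{eq:tail}
\tail_r(\nabla f(Y))\le\tau LR\quad\text{for all }Y\in\B(7rR),\qquad\text{where }\ \tau=\left(\frac{\eps}{(20r)^5}\right)^{3^{r+1}}.
\end{equation}
Then there is a product algorithm that, on every $X\in\B(R)$, makes at most $Cr^7/\eps^2$ products, after which the matrix $\hat X$ in \eqref{eq:completion} satisfies
\[
\|\nabla f(X)-\nabla f(\hat X)\|\le\eps LR\qquad\text{and}\qquad|f(X)-f(\hat X)|\le\sqrt r\,\eps LR^2 .
\]
Here $C$ is a universal constant.
\end{theorem}

Smoothness alone is far from giving this, since $\|X-\hat X\|$ can be of order $R\sqrt m$. The theorem also shows that every point of $\B(R)$ is matched, in both value and gradient, by an update of $X_0$ of rank $O(r^7/\eps^2)$.

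The proof is in Appendix~\ref{app:main}. The difficulty is that the rank may vary. A point of low rank says little about its surroundings, because $f$ may be flat there and active elsewhere. We therefore probe the points of highest rank first, until all that remain consistent have nearly the same gradient. Away from that gradient the rank has dropped by one, so Lemma~\ref{lem:leaf} applies at the next rank down.

\begin{remark}[Smoothness is needed]
The function $\sigma_1(X)^2$, one of the test functions of \citet{allen2026} with $r=1$, has gradients of rank at most one wherever it is differentiable. Run a product algorithm on $X=X_0=0$. If it makes fewer than $m$ products, there are unit vectors $u,v$ orthogonal to all its left and right queries. It then cannot distinguish the inputs $\pm Ruv^\top$, whose gradients are $4R$ apart.
\end{remark}

\begin{remark}[A small Frobenius tail is not enough]
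\citet{allen2026} assume that each gradient $G$ is within $\delta\|G\|$ of a matrix of rank $r$. This gives $\tail_r(G)\le\delta\sqrt m\|G\|$. The factor $\delta\sqrt m$ also appears in their guarantees, and it cannot be avoided here. Take $m=n\ge2$, $X_0=0$ and
\[
f(X)=\tfrac12\langle A,X\rangle^2,\qquad A=\sqrt{1-\delta^2}\,e_1e_1^\top+\tfrac{\delta}{\sqrt{m-1}}(I-e_1e_1^\top).
\]
Answer $q$ queries with zero, and let $\Pi$ project onto the orthogonal complement of $e_1$ and the queries. The inputs $\pm R\Pi$ force an error of at least $\delta R(m-1-q)/\sqrt{m-1}$.
\end{remark}

\subsection{The case of a spectral gap}
When the $r$ leading singular values stand clear of the rest, there is no need to search for points of high rank. Algorithm~\ref{alg} uses $f$ only through its gradients at low-rank updates of $X_0$.

\begin{algorithm}[ht]
\caption{Gradient recovery by probing}\label{alg}
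\begin{algorithmic}[1]
\STATE \textbf{Input:} $X_0$, $r$, $T$, and access to products with $X$. Set $P=0$, $Q=0$.
\FOR{$s=1,\dots,T$}
\STATE Set $Y_s=\hat X$ and $G_s=\nabla f(Y_s)$.
\STATE Let $U_s,V_s$ hold the $r$ leading singular vectors of $G_s$.
\STATE Probe $(Y_s,U_s,V_s)$.
\ENDFOR
\STATE \textbf{Return:} $\bar G=\frac1T\sum_sG_s$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gap}
Suppose Assumption~\ref{as:smooth} holds, and let $\theta,\eps\in(0,1]$. Suppose that $\sigma_r(\nabla f)\ge\theta LR$ and $\tail_r(\nabla f)\le10^{-9}\eps^2\theta^3LR$ throughout $\B(3R)$. Then Algorithm~\ref{alg} with $T=\lceil8r/\eps^2\rceil$ makes at most $4rT$ products, and $\|\bar G-\nabla f(X)\|\le\eps LR$ for every $X\in\B(R)$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}.

\subsection{The number of rounds}
If a product algorithm is viewed as a network that reuses the weight matrix $X$, the number of rounds is its depth. For analytic functions we determine how the depth grows with the accuracy.

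\begin{theorem}\label{thm:rounds}
Let $f$ be real analytic, and suppose Assumption~\ref{as:smooth} and \eqref{eq:lowrank} hold. For $\eps\in(0,1]$, a product algorithm can determine $\nabla f(X)$ to within $\eps LR$ for all $X\in\B(R)$ using
\begin{enumerate}
\item[(a)] $O(r^2/\eps^2)$ products; or
\item[(b)] $T=O(r\eps^{-1}\log(2r/\eps))$ rounds and $O(r^2T^2/\eps^2)$ products.
\end{enumerate}
\end{theorem}

The lower bound comes from the optimal value of ridge regression, as a function of the design matrix. For $A\in\R^{m\times r}$ with orthonormal columns, let
\begin{equation}\label{eq:ridge}
f_A(X)=\min_{V\in\R^{n\times r}}\ \tfrac12\|XV-A\|^2+\tfrac12\|V\|^2=\tfrac12\trace\left(A^\top(I+XX^\top)^{-1}A\right).
\end{equation}

\begin{theorem}\label{thm:lower}
The function $f_A$ is bounded, real analytic and $L$-smooth with $L=2$, and it satisfies \eqref{eq:lowrank}. Let $T\ge1$, $X_0=0$ and $R=4T$. Any product algorithm that estimates $\nabla f_A(X)$ with $T$ rounds and at most $m-(2T+1)r$ products has error greater than
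\[
\frac{\sqrt r}{96\,T}\,LR
\]
on some $X\in\B(R)$.
\end{theorem}

Rescaling gives the same bound for any $L$ and $R$. Taking $T=1$ shows that fixed row and column subspaces fail even when their total dimension is $m-3r$. So Corollary~\ref{cor:cert}(c) has no non-convex counterpart. Both theorems are proved in Appendix~\ref{app:rounds}.

\section{Discussion and Limitations}
Theorem~\ref{thm:main} is a structural statement. Its algorithm depends on $f$, and we do not bound the computation between products. The same is true of Theorem~\ref{thm:rounds}. Our results count products with $X$, and they do not lower the number of directional derivatives needed to minimize an unknown $f$.

The tolerance in \eqref{eq:tail} is independent of the dimensions, but doubly exponentially small in $r$. It is far below the tails measured in language models. Theorem~\ref{thm:gap} obtains a polynomial tolerance under a spectral gap, and we do not know whether this is possible in general.

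Finally, we have not optimized the power of $r$. For fixed $r$, the optimal total number of products lies between $1/\eps$ and $1/\eps^2$, and we leave this gap open.

\section{Conclusion}
Using a matrix in few matrix-vector products forces low-rank gradients. We have shown that, for smooth functions and up to approximation, this is the only way for gradients to have low rank everywhere. Such functions are low-dimensional in an adaptive sense: they depend on the action of $X$ on a few vectors, and those vectors depend on $X$.

\appendix

\section{Rigidity Lemmas}\label{app:leaf}
\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
We express the rank condition as an approximate equation $H(\nabla f)\approx0$, and then follow its characteristics. Set
\[
\tau=10^{-6}\xi^2\theta^3\rho^{-4},\qquad K=8\rho/\theta\ge8,\qquad J=\lceil15K\rceil\le16K,\qquad\eta=\xi/(20K^2).
\]
Then $\tau\le\theta/4$ and $4\rho\tau\le K\eta^2$.

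\emph{Step 1: the equation.} Write matrices in $2\times2$ block form, in orthonormal bases extending $U$ and $V$. Then $G$ is block diagonal, and $M$ vanishes outside the block $M_{22}$. On the ball $\|A-G\|\le\theta/2$ we have $\|A_{11}^{-1}\|_2\le2/\theta$, so
\[
B=\begin{pmatrix}-A_{21}A_{11}^{-1}&I\end{pmatrix},\qquad C=\begin{pmatrix}-A_{11}^{-1}A_{12}\\ I\end{pmatrix}
\]
have spectral norm at most $\sqrt2$. Let $S(A)=A_{22}-A_{21}A_{11}^{-1}A_{12}$ and $H(A)=\langle M_{22},S(A)\rangle$. Differentiating,
\[
dS=B\,(dA)\,C,\qquad\nabla H(A)=B^\top M_{22}C^\top,\qquad d(A_{21}A_{11}^{-1})=B\,(dA)\begin{pmatrix}I\\0\end{pmatrix}A_{11}^{-1}.
\]
Thus $\|dB\|\le(2\sqrt2/\theta)\|dA\|$, and likewise for $dC$. It follows that $\nabla H$ is $K$-Lipschitz on the ball. Also $\nabla H(G)=M$.

Call $A$ \emph{good} if $\|A-G\|\le\theta/4$ and $\tail_j(A)\le\tau$. The best rank-$j$ approximation of a good $A$ lies in the ball, and $S$ vanishes there. Integrating $dS$ from that point to $A$ gives $\|S(A)\|_\star\le2\tau$, so $|H(A)|\le2\rho\tau$. For good $A$ and $A'$, Taylor's theorem now gives
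\begin{equation}\label{eq:good}
|\langle A'-A,\nabla H(A)\rangle|\le K\eta^2+\tfrac K2\|A'-A\|^2 .
\end{equation}

\emph{Step 2: the characteristics.} Put $W_0=Y$, and for $0\le i<J$ let
\[
A_i=\nabla f(W_i),\qquad F_i=\nabla H(A_i),\qquad W_{i+1}=W_i+F_i/J .
\]
We show by induction that $\|\nabla f(W_i)-G\|\le i\eta$ for $i\le J$. Assume this up to some $i<J$. Then $\|F_l-M\|\le KJ\eta$ for $l\le i$. Hence, for $0\le t\le1/J$,
\begin{equation}\label{eq:drift}
\|W_i+tF_i-(Y+(i/J+t)M)\|\le KJ\eta\le0.8\,\xi .
\end{equation}
Suppose $\|\nabla f(W_i+tF_i)-A_i\|$ first reaches $\eta$ at some $t=s\le1/J$. Let $E=\frac12(\nabla f(W_i+sF_i)-A_i)$, and consider
\[
\Lambda=\big[f(W_i+sF_i+E)-f(W_i+sF_i)\big]-\big[f(W_i+E)-f(W_i)\big].
\]
Smoothness gives $\Lambda\ge\langle2E,E\rangle-\|E\|^2=\eta^2/4$. Grouping the terms the other way,
\[
\Lambda=\int_0^s\Big(\langle\nabla f(W_i+tF_i+E)-A_i,F_i\rangle-\langle\nabla f(W_i+tF_i)-A_i,F_i\rangle\Big)\,dt .
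\]
By \eqref{eq:drift}, all points in this integral are within $\xi$ of the segment $[Y,Y+M]$. Their gradients are within $(i+\frac32)\eta\le17K\eta\le\min\{\xi,\theta/4\}$ of $G$. So these gradients, including $A_i$, are good. The two gradients in the integrand are within $\frac32\eta$ and $\eta$ of $A_i$, and \eqref{eq:good} yields
\[
\Lambda\le sK\eta^2\left(2+\tfrac98+\tfrac12\right)\le\tfrac{29}{120}\eta^2<\tfrac14\eta^2 .
\]
This contradiction completes the induction.

Finally, \eqref{eq:drift} gives $\|W_J-(Y+M)\|\le KJ\eta$. Therefore $\|\nabla f(Y+M)-G\|\le(K+1)J\eta\le18K^2\eta\le\xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Take $L=1$, and let $j$ be the maximal rank. We may assume $j\ge1$.

(a) Let $\rank\nabla f(Y)=j$. Since $\tail_j(\nabla f)$ vanishes everywhere, Lemma~\ref{lem:leaf} applies for every $\xi$. So $\nabla f(Y+M)=\nabla f(Y)$ whenever $U^\top M=0$ and $MV=0$. Take $M=(I-UU^\top)E(I-VV^\top)$, and use smoothness and \eqref{eq:tangent}.

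(b) Some $j\times j$ minor of $\nabla f$ is a nonzero analytic function, so the points of rank $j$ are dense. The set of pairs $(U,V)$ is compact, and \eqref{eq:cert} passes to limits.

(c) With $Y$ and $M$ as in (a), we have $\langle\nabla f(Y),M\rangle=0$, so $f$ is constant on the line $Y+\R M$. For $t\in(0,1)$, convexity gives
\[
f\big((1-t)X+t(Y+M/t)\big)\le(1-t)f(X)+tf(Y).
\]
Letting $t\to0$ yields $f(X+M)\le f(X)$. Applying this with $X+M$ and $-M$ gives equality.
\end{proof}

\section{Recovery with a spectral gap}\label{app:gap}
We give this proof first because the general case repeats its argument at each rank.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By \eqref{eq:completion} we have $\|Y_s-X\|_2\le1$, so Lemma~\ref{lem:probe} applies with $\rho=1$ and $E=0$. Let $U,V$ hold the $r$ leading singular vectors of $\nabla f(X)$, and put $M_s=(I-UU^\top)D_s(I-VV^\top)$.

The segments $[Y_s,X+D_s]$ and $[X,X+M_s]$ lie in $\B(2)$. Apply Lemma~\ref{lem:leaf} to each, with $j=r$, $\rho=2$ and $\xi=\eps/4$, using Lemma~\ref{lem:probe}(a) for the first. This gives
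\[
\|\nabla f(X+D_s)-G_s\|\le\eps/4,\qquad\|\nabla f(X+M_s)-\nabla f(X)\|\le\eps/4 .
\]
Hence $\|G_s-\nabla f(X)\|\le\eps/2+\|D_s-M_s\|$. By \eqref{eq:tangent} and Lemma~\ref{lem:probe}(c), $\sum_s\|D_s-M_s\|^2\le2r$. Averaging over $s$ gives $\|\bar G-\nabla f(X)\|\le\eps/2+\sqrt{2r/T}\le\eps$.
\end{proof}

\section{Recovery in the general case}\label{app:main}
Throughout this appendix we assume the hypotheses of Theorem~\ref{thm:main}. Set
\[
\xi=\frac{\eps}{30r^2},\qquad a=\frac{\eps}{(20r)^5},\qquad\theta_j=a^{3^j-1},\qquad T=\left\lceil\frac{64r}{\xi^2}\right\rceil .
\]
Then $\tau\le\theta_{r+1}\le\dots\le\theta_1\le\xi$, and
\begin{equation}\label{eq:thresholds}
r\theta_{j+1}=ra^2\theta_j^3\le10^{-6}\xi^2\theta_j^3(9r)^{-4}.
\end{equation}
The algorithm keeps a list $\cG$ of matrices, initially empty. The distance to an empty list is infinite. For $1\le j\le r+1$, define
\begin{equation}\label{eq:omega}
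\Omega_j=\{Y+N:\ Y\in\cC,\ \|Y\|_2\le3j,\ \|N\|\le(j-1)\xi\}\subset\B(7r).
\end{equation}
Call a point $W$ \emph{$j$-active} if
\[
W\in\Omega_j,\qquad\sigma_j(\nabla f(W))>\theta_j,\qquad\dist(\nabla f(W),\cG)>(7r-j)\xi .
\]
The algorithm knows which points are active. Making products or enlarging $\cG$ can only shrink the set of $j$-active points.

\subsection{Eliminating one rank}
\begin{lemma}\label{lem:stage}
Let $1\le j\le r$, and suppose no point is $(j+1)$-active. With at most $T$ probes and at most one addition to $\cG$, the algorithm can ensure that no point is $j$-active.
\end{lemma}
\begin{proof}
Let $P_0,Q_0,\cC_0$ denote the current $P,Q,\cC$. We first verify that Lemma~\ref{lem:leaf} applies at active points.

\emph{Claim.} Let $Y+N$ be $j$-active, decomposed as in \eqref{eq:omega}, and let $U,V$ hold the $j$ leading singular vectors of $G=\nabla f(Y+N)$. Suppose $Y'\in\cC_0$ satisfies $\|Y'\|_2\le3j+3$, $U^\top(Y'-Y)=0$ and $(Y'-Y)V=0$. Then $\|\nabla f(Y'+N)-G\|\le\xi$.

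To see this, let $W$ be within $\xi$ of the segment $[Y+N,Y'+N]$, with $\|\nabla f(W)-G\|\le\xi$. Then $W$ belongs to the set $\Omega_{j+1}$ formed from $\cC_0$, and $\dist(\nabla f(W),\cG)>(7r-j-1)\xi$. Since $W$ was not $(j+1)$-active, $\sigma_{j+1}(\nabla f(W))\le\theta_{j+1}$. Therefore
\[
\tail_j(\nabla f(W))\le(r-j)\theta_{j+1}+\tau\le r\theta_{j+1}.
\]
As $\|Y'-Y\|_2\le9r$, the claim follows from \eqref{eq:thresholds} and Lemma~\ref{lem:leaf}.

\emph{The probes.} For $s=1,\dots,T$, choose a point $Y_s+N_s$ that is currently $j$-active. Probe $(Y_s,U_s,V_s)$, where $U_s,V_s$ hold the $j$ leading singular vectors of $G_s=\nabla f(Y_s+N_s)$. If at any time no point is $j$-active, we are done. Note that $\|Y_s-X\|_2\le3j+1\le4r$.

\emph{The remaining active points.} Let $Y+N$ be $j$-active after all $T$ probes, with gradient $G$ and $j$ leading singular vectors $U,V$. We have $Y+D_s\in\cC_0$. Lemma~\ref{lem:probe}(b), with $E=Y-X$, gives $\|Y+D_s\|_2\le3j+2$. By Lemma~\ref{lem:probe}(a), the claim applies at $Y_s+N_s$ and yields
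\begin{equation}\label{eq:first}
\|\nabla f(Y+D_s+N_s)-G_s\|\le\xi .
\end{equation}

Let $\tilde U,\tilde V$ be orthonormal bases for the column spaces of $P_0^\perp U$ and $Q_0^\perp V$, and set
\[
M_s=(I-\tilde U\tilde U^\top)D_s(I-\tilde V\tilde V^\top).
\]
Then $M_s=P_0^\perp M_sQ_0^\perp$. Hence $Y+M_s\in\cC_0$, $U^\top M_s=0$ and $M_sV=0$. By \eqref{eq:tangent} and Lemma~\ref{lem:probe}(c), $\sum_s\|D_s-M_s\|^2\le32r^3$. So $\|D_s-M_s\|\le r\xi$ for more than half of the indices $s$.

For such an index, $\|Y+M_s\|_2\le3j+3$. The claim, now at $Y+N$, gives $\|\nabla f(Y+M_s+N)-G\|\le\xi$. Combining this with \eqref{eq:first} and smoothness,
\[
\|G-G_s\|\le2\xi+\|D_s-M_s\|+\|N_s-N\|\le2\xi+r\xi+2(j-1)\xi\le3r\xi .
\]

Any two remaining $j$-active points share such an index, so their gradients are within $6r\xi\le(7r-j)\xi$ of each other. Adding one of these gradients to $\cG$ leaves no point $j$-active.
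\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:tail}, no point is $(r+1)$-active at the start. Apply Lemma~\ref{lem:stage} for $j=r,r-1,\dots,1$. This takes at most $2rT$ rounds and $4r^2T=O(r^7/\eps^2)$ products.

Let $\Omega=\cC\cap\B(3)$ at this moment. No point of $\Omega$ is $1$-active. So each gradient on $\Omega$ is within $7r\xi$ of $\cG$, or has norm at most $r\theta_1+\tau\le7r\xi$. Thus $\nabla f(\Omega)$ is covered by $r+1$ balls of radius $7r\xi$. This set is connected, because $\Omega$ is convex. The distances from any one of its points therefore form an interval, which is covered by $r+1$ intervals of length $14r\xi$. Hence
\begin{equation}\label{eq:diam}
\operatorname{diam}\nabla f(\Omega)\le14r(r+1)\xi\le28r^2\xi\le\eps .
\end{equation}

To finish, the algorithm picks any $G\in\nabla f(\Omega)$. It multiplies $X$ by the $r$ leading right singular vectors of $G$ and enlarges $Q$ accordingly, so that $\|GQ^\perp\|\le\tau$. The resulting $\hat X$ has spectral norm at most $2$. So the segment $[\hat X,X]$ lies in $\Omega$, and \eqref{eq:diam} is the gradient bound.

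For $W$ on this segment, $\nabla f(W)Q^\perp$ has Frobenius norm at most $28r^2\xi+\tau$, and $\tail_r(\nabla f(W)Q^\perp)\le\tau$. Since $X-\hat X=P^\perp XQ^\perp$,
\[
|\langle\nabla f(W),X-\hat X\rangle|\le\|\nabla f(W)Q^\perp\|_\star\le\sqrt r\,(28r^2\xi+\tau)+\tau\le\sqrt r\,\eps .
\]
Integrating along the segment gives the bound on the values.
\end{proof}

\section{Bounds on the number of rounds}\label{app:rounds}
\subsection{Proof of Theorem~\ref{thm:rounds}}
Fix a certificate at every point, using Corollary~\ref{cor:cert}(b).

\begin{proof}[Proof of (a)]
Run Algorithm~\ref{alg}, taking $(U_s,V_s)$ to be the certificate at $Y_s$. By Lemma~\ref{lem:probe}(a), $G_s=\nabla f(X+D_s)$. The certificate at $X$ and Lemma~\ref{lem:probe}(c) give $\sum_s\|G_s-\nabla f(X)\|^2\le2r$. Take $T=\lceil2r/\eps^2\rceil$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $\bar Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ and $W=\left(\begin{smallmatrix}U&0\\0&V\end{smallmatrix}\right)$, where $(U,V)$ is the certificate at $Y$. Then \eqref{eq:cert} reads
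\begin{equation}\label{eq:cert2}
\|\nabla f(Z)-\nabla f(Y)\|\le\|(\bar Z-\bar Y)W\| .
\end{equation}
Set $\zeta=\eps/200$, $\vartheta=\zeta/\sqrt r$ and $T=\lceil16r\zeta^{-1}\log(3/\vartheta^2)\rceil$.

We build increasing block-diagonal projectors $\Pi_s$ on $\R^m\oplus\R^n$, with $\Pi_{-1}=\Pi_0=0$, such that $\bar X\Pi_s$ is known after round $s$. Let $\Pi_s^+$ project onto the sum of the ranges of $\Pi_s$ and $\bar X\Pi_s$. We will always have $\Pi_{s+1}\succeq\Pi_s^+$. Let $\cC_s=\{Y\in\B(1):\bar Y\Pi_s=\bar X\Pi_s\}$. For $Y\in\cC_s$, define
\begin{gather*}
\Gamma_s=\vartheta^2I+W^\top\Pi_s^\perp W+W^\top\bar Y\Pi_s^\perp\bar YW,\qquad\Phi_s(Y)=\log\det\Gamma_s,\\
a=W\Gamma_s^{-1/2},\quad b=\bar Ya,\quad\tilde a=\Pi_s^\perp a,\quad\tilde b=\Pi_s^\perp b,\quad F_Y=\tilde a\tilde a^\top+\tilde b\tilde b^\top .
\end{gather*}
Here $\vartheta^2I\preceq\Gamma_s\preceq3I$. The matrix $F_Y$ is block diagonal and positive semidefinite, with trace at most $2r$. Call $Y$ \emph{quiet} at time $s$ if $\|(\Pi_s^+-\Pi_{s-1})a\|^2\le\zeta$. All of this is determined by $Y$ and the answers so far.

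\emph{Step 1: comparing two quiet points.} We claim that if $Y,Y'\in\cC_s$ are quiet, then
\begin{equation}\label{eq:pair}
\|\nabla f(Y)-\nabla f(Y')\|\le8\zeta+20\sqrt{\langle F_Y,F_{Y'}\rangle}.
\end{equation}
Primes will denote the objects attached to $Y'$. Put $\tilde W=\Pi_s^\perp W$. Since $\Pi_s^\perp\bar Y\Pi_{s-1}=0$, we have $\tilde b^\top\tilde b\preceq a^\top\Pi_{s-1}^\perp a\preceq\tilde a^\top\tilde a+\zeta I$. Substituting into the identity $I=\vartheta^2\Gamma_s^{-1}+\tilde a^\top\tilde a+\tilde b^\top\tilde b$ gives $\Gamma_s\preceq4(\vartheta^2I+\tilde W^\top\tilde W)$. Let $S$ be the spectral projector of $\tilde W\tilde W^\top$ for the eigenvalues that are at least $\vartheta^2$. It follows that $S\preceq8\tilde a\tilde a^\top$.

Let $\Delta=\bar Y-\bar Y'$, so that $\Delta=\Pi_s^\perp\Delta\Pi_s^\perp$ and $\|\Delta\|_2\le2$. As $S$ is block diagonal, there is a matrix $Z$ with $\bar Z=\bar Y-S^\perp\Delta S^\perp$. Then $\bar Z-\bar Y'=S\Delta+S^\perp\Delta S$, and
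\begin{align*}
\|(\bar Z-\bar Y)W\|&\le2\|S^\perp\tilde W\|\le2\vartheta\sqrt{2r}\le3\zeta,\\
\|(\bar Z-\bar Y')W'\|&\le\|S\Delta W'\|+2\|SW'\|\le\sqrt{24}\left(\|a^\top\Delta a'\|+2\|\tilde a^\top\tilde a'\|\right).
\end{align*}
Because $\bar Y\Pi_s=\bar Y'\Pi_s=\bar X\Pi_s$,
\[
a^\top\Delta a'=\tilde b^\top\tilde a'-\tilde a^\top\tilde b'+a^\top(\bar X\Pi_s-\Pi_s\bar X)a'.
\]
The commutator equals $N-N^\top$, where $N=(\Pi_s^+-\Pi_s)\bar X(\Pi_s-\Pi_{s-1})$. It has spectral norm at most $1$ and is supported on the range of $\Pi_s^+-\Pi_{s-1}$. So the last term has norm at most $\zeta$. Each of $\|\tilde b^\top\tilde a'\|^2$, $\|\tilde a^\top\tilde b'\|^2$ and $\|\tilde a^\top\tilde a'\|^2$ is at most $\langle F_Y,F_{Y'}\rangle$. Applying \eqref{eq:cert2} at $Y$ and at $Y'$ proves \eqref{eq:pair}.

\emph{Step 2: choosing round $s+1$.} Let $\mathcal F$ be the convex hull of $\{F_Y:Y\in\cC_s\text{ quiet}\}$. If $\mathcal F$ is empty, put $A=0$. Otherwise there are two cases.
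\begin{enumerate}
\item[(i)] If some $F\in\mathcal F$ has $\|F\|<3\zeta$, put $A=F/(3\zeta)$.
\item[(ii)] If not, let $F$ be the point of least norm in the closure of $\mathcal F$, and put $A=F/\|F\|$. Then $\langle F_Y,A\rangle\ge\|F\|\ge3\zeta$ for every quiet $Y$.
\end{enumerate}
In all cases $A$ is block diagonal and positive semidefinite, with $\|A\|\le1$. Obtain $\Pi_{s+1}$ from $\Pi_s^+$ by adjoining the eigenvectors of $A$ with eigenvalue above $\zeta/(2r)$. There are at most $k=4r^2/\zeta^2$ of these. Since $\rank(\Pi_s^+-\Pi_s)\le\rank(\Pi_s-\Pi_{s-1})$, round $s$ uses at most $sk$ products. The total is at most $kT^2$.

\emph{Step 3: the potential.} Let $Y_1,Y_2\in\cC_T$. For each of them, $\Phi_s$ is non-increasing in $s$ and drops by at most $2r\log(3/\vartheta^2)$ in total. By the choice of $T$, there is an $s\in\{0,\dots,T-1\}$ with $\Phi_{s-1}(Y_i)-\Phi_{s+1}(Y_i)\le\zeta/2$ for both $i$.

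Fix this $s$ and $Y\in\{Y_1,Y_2\}$. With $a,b$ taken at time $s$, let
\[
x=\|(\Pi_s-\Pi_{s-1})[a,\ b]\|^2,\qquad y=\|(\Pi_{s+1}-\Pi_s)[a,\ b]\|^2 .
\]
Conjugating $\Gamma_{s\pm1}$ by $\Gamma_s^{-1/2}$ shows that $\Phi_{s-1}-\Phi_s\ge\log(1+x)$ and $\Phi_s-\Phi_{s+1}\ge y$. Hence $x+y\le\zeta$, and in particular $Y$ is quiet. Since $A\preceq\Pi_{s+1}+\frac\zeta{2r}I$, we also have $\langle F_Y,A\rangle\le y+\zeta\le2\zeta$.

So case (i) occurred at time $s$, and $\langle F_{Y_1}+F_{Y_2},F\rangle\le12\zeta^2$. As $F$ is a convex combination, some quiet $Y'$ satisfies $\langle F_{Y_1}+F_{Y_2},F_{Y'}\rangle\le12\zeta^2$. Using \eqref{eq:pair} twice,
\[
\|\nabla f(Y_1)-\nabla f(Y_2)\|\le2(8+20\sqrt{12})\zeta\le\eps .
\]
Since $X\in\cC_T$, the algorithm may return the gradient at any point of $\cC_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Boundedness and analyticity are clear from \eqref{eq:ridge}. Define
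\[
S=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix},\qquad W_0=\begin{pmatrix}A\\0\end{pmatrix},\qquad Z=\begin{pmatrix}U\\V\end{pmatrix}=(I+S)^{-1}W_0 .
\]
Then $U=(I+XX^\top)^{-1}A$ and $V=X^\top U$. Differentiating \eqref{eq:ridge} gives $\nabla f_A(X)=-UV^\top$, which has rank at most $r$. As $S$ is skew-symmetric, $\|(I+S)^{-1}\|_2\le1$ and $\|Z\|_2\le1$. For two inputs we have $Z-Z'=(I+S)^{-1}(S'-S)Z'$, so
\[
\|UV^\top-U'V'^\top\|\le\sqrt2\,\|Z-Z'\|\le\sqrt2\,\|S-S'\|=2\|X-X'\| .
\]

\emph{The hard inputs.} Put $N=2T$. Let $W_1,\dots,W_N\in\R^{(m+n)\times r}$ be such that $[W_0,\dots,W_N]$ has orthonormal columns, with $W_i$ supported in $\R^m$ for even $i$ and in $\R^n$ for odd $i$. Define $X$ through
\[
S=\sum_{i=0}^{N-1}\beta_i\left(W_iW_{i+1}^\top-W_{i+1}W_i^\top\right),\qquad\beta_0=\sqrt N,\quad\beta_i=N-i\ \ (i\ge1).
\]
Then $\|X\|_2\le2N=R$. Substituting into $(I+S)Z=W_0$ verifies that
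\begin{equation}\label{eq:Z}
Z=\frac12W_0+\frac1{2\sqrt N}\sum_{i=1}^NW_i .
\end{equation}

\emph{The adversary.} A product with $X$ or $X^\top$ is, up to sign, a product with $S$. After seeing the queries of round $t$, choose $W_t$ orthogonal to $W_0,\dots,W_{t-1}$ and to all queries so far. After round $T$, choose $W_{T+1},\dots,W_N$ in the same way. The bound on the number of products leaves room for this. A query from round $t$ is orthogonal to every $W_i$ with $i\ge t$. Its answer therefore depends only on $W_0,\dots,W_t$, and can be given at once.

Now change the sign of $W_i$ for every even $i>T$. The new input $X'$ produces the same answers. By \eqref{eq:Z}, $V$ is unchanged and $V^\top V=I/8$. At least $N/4$ signs were changed, so $\|U-U'\|^2\ge r/4$. Hence
\[
\|\nabla f_A(X)-\nabla f_A(X')\|\ge\sqrt{r/32}>\sqrt r/6 .
\]
On one of the two inputs, the error exceeds $\sqrt r/12=\sqrt r\,LR/(96T)$.
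\end{proof}

\end{document}
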